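# Epidemic Population Games and Rotating Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an epidemic population game, a planner pays agents to behave safely, and the accepted goal is the best endemic equilibrium that the budget can support. This paper shows that this goal can be far from optimal. We consider an SIRS model coupled with perturbed best response dynamics over $n$ strategies. Rewards are nonnegative, the spending rate is capped in the long run, and cost differences between strategies do not grow with prevalence. At an equilibrium the planner pays the *sum* of the strategies' subsidies, whereas by rotating the reward it needs essentially only the *largest*. For the logit rule with noise level $\mu$, we prove that this principle gives, within $\mu/e$, the least budget with which any policy can keep prevalence asymptotically below a target. An explicit program determines that budget up to an error exponentially small in $1/\mu$. Equilibrium design overstates it by a factor of at most $n-1$, which is sharp. For every noise distribution with a positive density and a Lipschitz choice function, equilibrium design is optimal when $n=2$, and strictly suboptimal when $n\ge3$ and the noise is scaled down sufficiently. A Lipschitz payoff mechanism, designed from the choice function, realizes the gain from every initial state. When costs are constant, it never exceeds the budget.

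## I. Introduction

Epidemic population games [2], [3] describe a planner who spends a limited budget to promote safe behavior in a large population. Park, Certório, Martins and La [1] extended the framework to agents who perceive payoffs with noise. In these studies the planner first computes the best affordable equilibrium and then stabilizes it. The resulting prevalence is presented in [1] as the lowest achievable under the budget. However, the minimization runs over equilibria only, while the planner may use any dynamic mechanism. Here we ask how much the budget can actually achieve.

Our starting point is that a reward attracts the agents who are revising now, while agents recruited earlier to other strategies remain there, unpaid, until they next revise. Suppose that strategy $i$ costs $c_i$ and that there is no noise. Holding shares $x_i$ at an equilibrium costs $\sum_i c_ix_i$ per unit time. The planner could instead offer slightly more than $c_i$ to strategy $i$ alone, for a fraction $x_i$ of each short period. This sustains nearly the same shares, and the spending rate is at most about $\max_i c_ix_i$.

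We prove that this gain persists under noise, and we give lower bounds that hold for every reward signal. The bounds nearly match for the logit rule, and they match in the small-noise limit for general noise. The stability theorems of [1] are unaffected, and its benchmark is confirmed for two strategies, the case of its examples. With more strategies, the difference can decide whether the disease persists or disappears.

### A. Evolutionary Dynamics Model

The population state $x(t)$ lies in the simplex $\mathbb X=\{x\in\mathbb R^n_{\ge0}:\mathbf 1'x=1\}$, $n\ge 2$, with vertices $e_1,\dots,e_n$ and tangent space $T\mathbb X$. The transmission rate and the payoff vector are

$$\mathcal B=\vec\beta'x,\qquad p=r-c(I).$$

Here $I$ is the infectious fraction, $r\in\mathbb R^n_{\ge0}$ is the reward vector, and the entries of $\vec\beta$ satisfy $0<\beta_1<\dots<\beta_n$. We write $a_i=\beta_n-\beta_i$. The planner spends $r'x$ per unit time. Negative rewards are excluded, since a common fine would cancel any spending without changing behavior.

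**Assumption 1.** The cost $c$ is Lipschitz, $c_1(I)>\dots>c_n(I)=0$, and each gap $c_i(I)-c_{i+1}(I)$ is nonincreasing in $I$.

This assumption holds throughout. Setting $c_n=0$ is a normalization. The last condition says that caution does not become relatively costlier as the disease spreads. It covers constant costs and the examples of [1].

A Lipschitz learning rule $\mathcal T:\mathbb X\times\mathbb R^n\to[0,1]^{n\times n}$ generates the dynamics [5]

$$\dot x_i=\mathcal V_i(x,p):=\sum_j\big(x_j\mathcal T_{ji}(x,p)-x_i\mathcal T_{ij}(x,p)\big).\tag{EDM}$$

### B. PBR Learning Rule and Epidemic Population Game

Except in Proposition 2, agents follow a perturbed best response (PBR) rule [6]:

$$\mathcal T_{ji}(x,p)=C_i(p):=\mathbb P\big(p_i+v_i\ge\max_\ell(p_\ell+v_\ell)\big).$$

The noise $v$ has a positive density on $\mathbb R^n$, and the choice function $C$ is assumed Lipschitz. Then (EDM) reads

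$$\dot x=C(p)-x.\tag{PBR}$$

The *logit rule* with noise level $\mu>0$ is $C_i(p)=e^{p_i/\mu}/\sum_\ell e^{p_\ell/\mu}$.

As in [1], the epidemic and the payoff mechanism are

$$\dot I=(\mathcal BS-\sigma)I,\qquad \dot R=\gamma I-\omega R,\qquad S=1-I-R,\tag{EPGa}$$

$$\dot q=G(I,R,x,q),\qquad r=H(I,R,x,q),\tag{EPGb}$$

with $\sigma\ge\gamma>0$ and $\omega>0$. Put $\eta=\omega/(\omega+\gamma)$. Initial states satisfy $I(0)>0$, $R(0)\ge0$ and $S(0)\ge0$.

A *solution* is a trajectory of (PBR) and (EPGa) under any locally bounded measurable signal $r(t)\ge0$. The signal need not come from (EPGb).

### C. Problem Formulation and Paper Structure

Fix a target $\bar\beta\in(\beta_1,\beta_n)$ with $\bar\beta\ge\sigma$, and set

$$\bar I=\eta(1-\sigma/\bar\beta),\qquad\bar R=(1-\eta)(1-\sigma/\bar\beta),\qquad\bar c=c(\bar I).$$

The choice $\bar\beta=\sigma$ means eradication. We assume that the target is not met without rewards:

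$$\vec\beta'C(-\bar c)>\bar\beta.\tag{1}$$

**Definition 1.** Let $\mathcal E$ be the set of pairs $(r,x)$ with $r\ge0$, $x=C(r-\bar c)$ and $\vec\beta'x\le\bar\beta$. Define

$$b_{\rm eq}=\inf_{\mathcal E}\sum_i r_ix_i,\qquad b_{\rm one}=\inf_{\mathcal E}\max_i r_ix_i.$$

The *least budget* $b_{\rm opt}$ is the infimum of $\limsup_{t\to\infty}r'(t)x(t)$ over all solutions with $\limsup_{t\to\infty}I(t)\le\bar I$.

Thus $b_{\rm eq}$ is what the target costs under the equilibrium design of [1], and $b_{\rm one}$ counts only the largest single subsidy.

**Main Problem:** Determine $b_{\rm opt}$. In addition, for $b$ as small as possible, find Lipschitz $G$ and $H\ge0$ such that, from every initial state,

$$\lim_{t\to\infty}(I,R,\mathcal B)(t)=(\bar I,\bar R,\bar\beta),\tag{P1}$$

$$\limsup_{t\to\infty}r'(t)x(t)\le b.\tag{P2}$$

**Paper Structure:** Related work is discussed in §II. The mechanism and the results are in §III, where Theorems 2 and 3 are the main statements. An example is worked out in §IV. The proofs are in the Appendix.

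## II. Motivation and Comparative Literature Review

Martins, Certório and La [2] introduced requirements (P1)–(P2) for Nash stationary learning rules. Later work added disease deaths [3], general exogenous systems [4], and PBR rules [1]. Each of these designs aims at an equilibrium. To our knowledge, that equilibrium has not been compared with the best dynamic policy under (P2). Liu and Dayanıklı [7] study budgeted epidemic control in a different setting, with forward-looking agents, a finite horizon and a penalty on the terminal deficit.

That fast switching can improve on a steady state is a classical idea. Our Definition 2 is a relaxed steady state in the sense of optimal periodic control [8]. In marketing, Sasieni [9] found that rapid pulsing is optimal under an S-shaped response to advertising, and Sinitsyn [10] explains why firms may promote close substitutes one at a time. Guruganesh et al. [11] show that changing contracts can outperform fixed ones against a learning agent. Our contribution is to identify the size of the gain under a spending cap and to bound it over all policies, including those under which nothing converges.

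Several tools are borrowed. Dividing a fixed sum among participants is the principle of fixed-budget rebates [12]. Entrainment of contracting systems is treated in [13], and related contraction arguments for logit dynamics appear in [14]. The Lyapunov function in Lemma 3 is that of [15], which also underlies [1], [2]. The area argument in Proposition 1 is an instance of the obstruction behind Goh's condition [16].

## III. A Solution to Main Problem

### A. The Rotating Mechanism

**Definition 2.** A state $x\in\mathbb X$ is *$b$-sustainable* if there are finitely many rewards $r^k\ge0$ and weights $u_k\ge0$ with $\sum_ku_k=1$ such that

$$x=\sum_ku_kC(r^k-\bar c),\qquad x'r^k\le b\ \text{ for all }k.\tag{2}$$

Let $b_{\rm rot}$ be the infimum of those $b>0$ for which some $b$-sustainable $x$ has $\vec\beta'x\le\bar\beta$.

Sustainable states have positive entries. Taking a single term in (2) shows that $b_{\rm rot}\le b_{\rm eq}$.

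A *schedule* is a Lipschitz, $1$-periodic function $\rho:\mathbb R\to\mathbb R^n_{\ge0}$. Given a schedule, a positive state $\bar x$ and $\kappa\ge0$, we use the mechanism

$$\dot q_1=q_2,\qquad\dot q_2=\kappa,\qquad r_i=\frac{\rho_i(q_1)\,\bar x_i}{\max\{x_i,\bar x_i\}}+\Delta_i(I),\tag{3}$$

where $\Delta(I)=c(I)-\bar c+\|c(I)-\bar c\|_\infty\mathbf 1\ge0$. The first term of $r_i$ divides at most $\rho_i(q_1)\bar x_i$ among the users of strategy $i$. The second cancels the dependence of the costs on $I$, as in [1]. The resulting $G$ and $H$ are globally Lipschitz.

**Theorem 1.** *The following hold for every PBR rule.*

1. *For each $b_0>b_{\rm rot}$, there is a $b_0$-sustainable $\bar x$ with $\vec\beta'\bar x=\bar\beta$.*

2. *Let $\bar x$ be $b_0$-sustainable with $\vec\beta'\bar x=\bar\beta$, and let $b>b_0$. There is a schedule for which, from every initial state, (3) satisfies*
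$$r'(t)x(t)\le b+2\|c(I(t))-\bar c\|_\infty,\qquad t\ge0.\tag{4}$$
*If $\kappa>0$, then $(I,R,x)\to(\bar I,\bar R,\bar x)$, so (P1) and (P2) hold. If $\kappa=0$ and $q_2=1/T$, then the limit superior of the distance to $(\bar I,\bar R,\bar x)$ is $O(T)$ as $T\to0$.*

3. *Every solution along which $I\to\bar I$ and $x$ converges has $\limsup r'x\ge b_{\rm rot}$.*

Hence $b_{\rm opt}\le b_{\rm rot}\le b_{\rm eq}$, and $b_{\rm rot}$ is exactly the budget threshold for making the population settle at the target.

**Remark 1.** Exact convergence uses a rotation that keeps accelerating, while a fixed period $T$ leaves an error $O(T)$. With constant costs, (4) enforces the budget at every instant. For such costs, this also answers the question about transient spending raised in the conclusion of [1].

### B. The Least Budget Under the Logit Rule

**Theorem 2.** *Consider the logit rule with any $\mu>0$.*

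1. *The value $b_{\rm rot}$ is the infimum of those $b>0$ for which some $(r,x)\in\mathcal E$ satisfies*
$$\sum_{i=1}^n\frac{e^{r_i/\mu}-1}{e^{b/(\mu x_i)}-1}\le1.\tag{5}$$

2. *The least budget over all policies satisfies*
$$b_{\rm opt}\le b_{\rm rot}\le b_{\rm opt}+\mu\ln\big(1+e^{-b_{\rm opt}/\mu}\big).\tag{6}$$

3. *Moreover,*
$$\frac{b_{\rm eq}}{n-1}\le b_{\rm one}\le b_{\rm opt}\le b_{\rm one}+\frac{\mu}{e}.\tag{7}$$

Condition (5) replaces the equilibrium constraint $r'x\le b$. The proof shows that (2) then needs only the zero reward and the rewards $be_i/x_i$, which put the whole budget on one strategy. By Theorem 3 below, $b_{\rm opt}$ has a positive limit as $\mu\to0$, so the error in (6) is exponentially small in $1/\mu$.

For a budget $c^*$, [1, Definition 1] minimizes $\beta>\sigma$ subject to

$$r\ge0,\quad I=\eta(1-\sigma/\beta),\quad\beta=\vec\beta'C(r-c(I)),\quad r'C(r-c(I))\le c^*.$$

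**Corollary 1.** *Under the logit rule, let $(\beta^*,r^*,I^*)$ solve this problem, and suppose that $r^*$ has at least two positive entries. Then a mechanism of the form (3) satisfies (P2) with budget $c^*$ and (P1) with some $\bar\beta<\beta^*$, so that $\bar I<I^*$.*

### C. General Noise Distributions

**Theorem 3.** *Let $C$ be any PBR choice function.*

1. *For each $b>b_{\rm opt}$, there is $r\ge0$ such that $x=C(r-\bar c)$ satisfies*
$$r'x=b,\qquad\beta_n-\vec\beta'x\ge\frac{\beta_n-\bar\beta}{n-1}.$$
*In particular, $b_{\rm opt}=b_{\rm eq}$ when $n=2$.*

2. *Replace $C(p)$ by $C^\mu(p)=C(p/\mu)$ and let $\mu\to0$. Then*
$$b_{\rm eq}\to E_0:=\min_x\sum_i\bar c_ix_i,\qquad b_{\rm opt},\,b_{\rm rot}\to M_0:=\min_x\max_i\bar c_ix_i>0,$$
*where both minima are over $x\in\mathbb X$ with $\vec\beta'x\le\bar\beta$.*

3. *If $n\ge3$, then $M_0<E_0$. If $\bar c$ is proportional to $(a_1,\dots,a_n)$ and $\bar\beta\ge\beta_{n-1}$, then $E_0=(n-1)M_0$.*

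Thus, with at least three strategies, equilibrium design is strictly suboptimal for every target once the noise is small enough. The factor $n-1$ in (7) cannot be improved. The noise may be correlated and need not have any finite moments.

### D. Scope of the Results

The error term in (6) cannot be removed. The cheapest policies may have to keep the population oscillating.

**Proposition 1.** *Consider the logit rule with $n=4$, constant costs, $\bar\beta=\sigma\in[\beta_3,\beta_4)$, and $a_1/c_1\ne a_2/c_2$. For all sufficiently small $\mu$, we have $b_{\rm opt}<b_{\rm rot}$.*

The gain also occurs without noise. A rule is *Nash stationary* if $\mathcal V(x,p)=0$ exactly when $x$ maximizes $p'x$ over $\mathbb X$. It is *positively correlated* if $\mathcal V\ne0$ implies $p'\mathcal V>0$.

**Proposition 2.** *Let costs be constant, and let (EDM) be Nash stationary and positively correlated. Every rest point with $r\ge0$ and $r'x\le b$ satisfies $\beta_n-\mathcal B\le b\max_{i<n}a_i/c_i$. However, for each $\epsilon\in(0,1)$ and all sufficiently small $b$, a mechanism (3) with a fixed period keeps $r'x\le b$ at all times and achieves, from every $x(0)$,*

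$$\liminf_{t\to\infty}\,(\beta_n-\mathcal B(t))\ge(1-\epsilon)\,b\sum_{i<n}\frac{a_i}{c_i}.$$

The gain depends on two features of the model in [1]: agents react to current payoffs, and the planner may change their rewards between revisions. Suppose instead that rewards are *locked in*, so that each agent keeps the rate offered at its last revision. The total payment $P$ then obeys $\dot P=r'C(p)-P$.

**Proposition 3.** *Under the logit rule with locked-in rewards, the infimum of $\limsup P$ over all solutions with $\limsup I\le\bar I$ equals $b_{\rm eq}$.*

Under this payment rule, the logit benchmark of [1] is therefore optimal among all policies, for every $n$.

## IV. A Worked Scenario

Take $\sigma=\gamma=0.1$, the logit rule with $\mu=0.05$, and

$$\vec\beta=(0.03,\,0.06,\,0.09,\,0.15),\qquad c=(1.2,\,0.9,\,0.6,\,0).$$

Here $\mathcal B=0.15-c'x/10$, so the eradication target $\bar\beta=\sigma$ amounts to $c'x\ge0.5$.

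*Equilibrium design.* At an equilibrium, $r_i-r_4=c_i+\mu\ln(x_i/x_4)$, and hence $r_ix_i\ge c_ix_i+\mu x_i\ln x_i$. This gives $b_{\rm eq}\ge0.5-\mu\ln4>0.43$ and $b_{\rm one}\ge1/6-\mu/e>0.148$. With budget $0.175$, every equilibrium has $\mathcal B>0.125$. Endemic prevalence then exceeds $\eta/5$, compared with at most $\eta/3$ without rewards.

*Fast rotation.* Take $x=(15,20,30,43)/108$ and $r_i=c_i+\mu\ln(x_i/x_4)$, so that $(r,x)\in\mathcal E$. For $b=0.175$, the left side of (5) is at most

$$\big(15e^{-1.2}+20e^{-0.9}+30e^{-0.6}\big)/43<0.68.$$

Hence $b_{\rm rot}<0.175$, and (3) eradicates the disease without ever spending more than $0.175$. By (6), no policy improves on $b_{\rm rot}$ by as much as $0.003$.

*Slow rotation.* A period of one mean revision time already gives a gain. Let $b=0.315$ and $\xi_i=b/(c_i+3\mu)\le0.42$. During the $i$-th third of each unit interval, offer $r=be_i/\max\{x_i,\xi_i\}$. In that window, $C_i(p)>0.95$ while $x_i\le\xi_i$. Since

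$$0.95\,(1-e^{-1/3})/(1-e^{-1})>0.42,$$

eventually $x_i\ge\xi_i$ at the end of each of its windows. Because $\dot x_i\ge-x_i$, the long-run mean of $c'x$ is at least $(1-e^{-1})\sum_{i\le3}c_i\xi_i>0.506$. The mean of $\mathcal B$ is therefore below $\sigma$, and $I\to0$.

## V. Conclusions and Future Research Plans

We compared the best affordable equilibrium of an epidemic population game with the best policy under the same spending cap. Up to a noise term for the logit rule, and in the small-noise limit for every PBR rule, the least budget is set by the largest subsidy rather than the total. A globally convergent rotating mechanism realizes this gain.

The exact position of $b_{\rm opt}$ within (6) remains open, as does an analogue of (6) for other noise distributions at a fixed noise level. It would also be useful to know how much of the gain remains when agents partly anticipate the rotation.

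## Appendix

### A. Preliminary Lemmas

The first lemma collects standard facts about random utility; compare [6]. For $A\subseteq\{1,\dots,n\}$, write $C_A=\sum_{i\in A}C_i$.

**Lemma 1.**

(i) *The entries of $C$ are positive, and $C(p+s\mathbf 1)=C(p)$. If $\tilde p_i\ge p_i$ on $A$ and $\tilde p_j\le p_j$ off $A$, then $C_A(\tilde p)\ge C_A(p)$.*

(ii) *We have $C=\nabla W$ for a Lipschitz convex function $W$ that is strictly convex along $T\mathbb X$.*

(iii) *Every positive $u\in\mathbb X$ equals $C(p)$ for some $p\ge0$.*

*Proof.* For (i), a maximizer of $p+v$ that lies in $A$ cannot leave $A$ when $p$ is replaced by $\tilde p$. The other claims in (i) follow from the definition.

For (ii), let $W(p)=\mathbb E[\max_i(p_i+v_i)-\max_iv_i]$. The integrand is convex and $1$-Lipschitz in $p$ for the sup norm, and dominated convergence gives $\nabla W=C$. If $p-\tilde p\notin\mathbb R\mathbf 1$, the maximizers for $p$ and $\tilde p$ differ on a nonempty open set of $v$. This gives strict convexity.

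For (iii), we have $W(sp)/s\to\max_ip_i>u'p$ as $s\to\infty$ for every nonzero $p\in T\mathbb X$. Hence the convex function $W(p)-u'p$ has a minimizer on $T\mathbb X$, and $C(p)=u$ there. Adding a multiple of $\mathbf 1$ makes $p\ge0$. ∎

**Lemma 2.** *Let $r_i(\theta,x_i)$ be bounded, measurable and $1$-periodic in $\theta$, and nonincreasing and uniformly Lipschitz in $x_i$. Put $F(\theta,x)=C(r(\theta,x)-\bar c)$, and consider $\dot x=F(q_1,x)-x$ with $q$ as in (3).*

(i) *Two trajectories with the same $q$ satisfy $\|x(t)-\xi(t)\|_1\le e^{-t}\|x(0)-\xi(0)\|_1$.*

(ii) *Suppose $\int_0^1F(\theta,\bar x)\,d\theta=\bar x$. If $\kappa>0$, then $x\to\bar x$. If $\kappa=0$ and $q_2=1/T$, then $\limsup\|x-\bar x\|_1=O(T)$.*

*Proof.* Let $\xi(t)\in\mathbb X$ satisfy $\dot\xi=F(q_1,\xi)-\xi+f(t)$, so that $\mathbf 1'f=0$. Put $A(t)=\{i:x_i>\xi_i\}$. The rewards at $x$ are no larger than those at $\xi$ on $A$, and no smaller off $A$. Lemma 1(i) gives $F_A(q_1,x)\le F_A(q_1,\xi)$. Since $\|x-\xi\|_1=2\sum_i(x_i-\xi_i)_+$, for almost every $t$,

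$$\frac d{dt}\|x-\xi\|_1=2\sum_{i\in A}(\dot x_i-\dot\xi_i)\le-\|x-\xi\|_1+\|f\|_1.\tag{8}$$

Taking $f=0$ proves (i).

For (ii), let $\dot\xi=F(q_1,\bar x)-\xi$. Then (8) holds with $\|f\|_1\le L\|\xi-\bar x\|_1$ for a constant $L$, so it suffices to prove the claims for $\xi$. The function $U(\theta)=\int_0^\theta(F(s,\bar x)-\bar x)\,ds$ is periodic and hence bounded. Once $q_2>0$, the vector $h=\xi-\bar x-U(q_1)/q_2$ satisfies

$$\dot h=-h-U(q_1)/q_2+\kappa U(q_1)/q_2^2.$$

Both claims follow, since $q_2\to\infty$ when $\kappa>0$. ∎

**Lemma 3.** *There are $K,\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $|\mathcal B-\bar\beta|\le\epsilon$ eventually, then $\limsup(|I-\bar I|+|R-\bar R|)\le K\epsilon$.*

*Proof.* If $\bar\beta=\sigma$, then eventually $\dot I\le(\epsilon-\sigma I)I$. Thus $\limsup I\le\epsilon/\sigma$ and $\limsup R\le\gamma\epsilon/(\omega\sigma)$.

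If $\bar\beta>\sigma$, let $V=I-\bar I-\bar I\ln(I/\bar I)+\frac{\bar\beta}{2\gamma}(R-\bar R)^2$. Then

$$\dot V=-\bar\beta(I-\bar I)^2-\frac{\bar\beta\omega}{\gamma}(R-\bar R)^2+(I-\bar I)(\mathcal B-\bar\beta)S.$$

For large $t$, we therefore have $\dot V\le-\epsilon^2$ outside a ball of radius $O(\epsilon)$ around $(\bar I,\bar R)$. For small $\epsilon$, we have $V=O(\epsilon^2)$ on that ball. Hence $\limsup V=O(\epsilon^2)$, which gives the claim. ∎

For the lower bounds, write $y=C(p)=x+\dot x$. The symbol $\langle f\rangle$ denotes the limit of $t^{-1}\int_0^tf$ along a sequence $t\to\infty$. Each proof averages finitely many bounded functions, and we use one sequence along which all these limits exist.

**Lemma 4.** *Every solution with $\limsup I\le\bar I$ has the following properties.*

(i) *We can write $y=C(\tilde r-\bar c-d)$, where $\tilde r\ge0$, $\tilde r-r\to0$, and $d(t)$ is bounded with $d_1\ge\dots\ge d_n=0$.*

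(ii) *The mean state $m=\langle x\rangle$ satisfies $\vec\beta'm\le\bar\beta$.*

(iii) *For continuous $h:[0,1]\to\mathbb R$, we have $\langle y_ih(x_i)\rangle=\langle x_ih(x_i)\rangle$. In particular, $\langle y\rangle=m$.*

*Proof.* For (i), let $J=\min\{I,\bar I\}$, and set

$$d=c(J)-\bar c,\qquad\tilde r=r+c(J)-c(I)+\|c(J)-c(I)\|_\infty\mathbf 1.$$

Assumption 1 orders the entries of $d$, and $I-J\to0$.

For (ii), the equation for $R$ gives $\limsup R\le\gamma\bar I/\omega$. Hence $\liminf S\ge\sigma/\bar\beta$. Also $\int_0^t(\mathcal BS-\sigma)=\ln(I(t)/I(0))$ is bounded above. Therefore $(\sigma/\bar\beta)\langle\mathcal B\rangle\le\sigma$.

For (iii), $(y_i-x_i)h(x_i)$ is the time derivative of the bounded function $\int_0^{x_i}h$. ∎

### B. Proof of Theorem 1

***Part 1.** Meeting the target exactly.* Take a $b_0$-sustainable $x^1$ with $\vec\beta'x^1\le\bar\beta$, and let $(u_k,r^k)$ be as in (2). For $\lambda\in[0,1]$, set

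$$r^k_i(\lambda,x)=\lambda r^k_ix^1_i/\max\{x_i,x^1_i\},$$

so that $x'r^k(\lambda,x)\le b_0$. By Brouwer's theorem, the map $x\mapsto\sum_ku_kC(r^k(\lambda,x)-\bar c)$ has a fixed point, which is $b_0$-sustainable.

The fixed point is unique. If $x\ne\xi$ were both fixed, then $A=\{i:x_i>\xi_i\}$ would be nonempty, while Lemma 1(i) would give $\sum_Ax_i\le\sum_A\xi_i$. By uniqueness and compactness, the fixed point is continuous in $\lambda$. It equals $C(-\bar c)$ at $\lambda=0$ and $x^1$ at $\lambda=1$. By (1), its transmission rate is $\bar\beta$ for some $\lambda$.

With a single term, this argument also shows that $b_{\rm eq}$ is unchanged if we require $\vec\beta'x=\bar\beta$.

***Part 2.** Construction of the schedule.* Let $(u_k,r^k)$ now represent $\bar x$, and put $\epsilon=(b-b_0)/2$. Let $\rho^0$ be the $1$-periodic step function equal to $r^k+\epsilon\mathbf 1$ on an interval of length $u_k$. Its moving average $\rho^\delta$ over windows of length $\delta>0$ is Lipschitz and satisfies $\rho^\delta\ge\epsilon\mathbf 1$ and $\bar x'\rho^\delta\le b-\epsilon$. On $T\mathbb X$, define

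$$\Phi_\delta(\zeta)=\int_0^1W(\rho^\delta(\theta)+\zeta-\bar c)\,d\theta-\bar x'\zeta.$$

By (2) and Lemma 1(ii), $\Phi_0$ has the unique minimizer $0$. The convex functions $\Phi_\delta$ converge uniformly to $\Phi_0$ as $\delta\to0$. For small $\delta$, $\Phi_\delta$ therefore has a minimizer $\zeta$ with $\|\zeta\|_\infty<\epsilon$. Then $\rho=\rho^\delta+\zeta$ is a schedule, and

$$\bar x'\rho(\theta)\le b,\qquad\int_0^1C(\rho(\theta)-\bar c)\,d\theta=\bar x.$$

The first relation gives (4). Since $\Delta(I)-c(I)+\bar c$ is a multiple of $\mathbf 1$, the equation for $x$ has the form in Lemma 2. The second relation, Lemma 2(ii) and Lemma 3 give the convergence statements. This part does not use (1).

***Part 3.** The converse.* Suppose $x\to\hat x$, $I\to\bar I$ and $\limsup r'x<b$. Lemma 4 gives $\vec\beta'\hat x\le\bar\beta$ and $\langle y\rangle=\hat x$.

Let $A=\{i:\hat x_i=0\}$. The rewards off $A$ are eventually bounded. If $A$ were nonempty, Lemma 1(i) would bound $\sum_Ay_i$ away from zero, contradicting $\langle y\rangle=\hat x$.

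Thus $\hat x$ is positive, and $r(t)$ eventually lies in the compact set $\mathcal A=\{r\ge0:r'\hat x\le b\}$. Since $y-C(r-\bar c)\to0$, the point $\hat x=\langle y\rangle$ lies in the convex hull of the compact set $C(\mathcal A-\bar c)$. Hence $\hat x$ is $b$-sustainable, and $b\ge b_{\rm rot}$. ∎

### C. Proof of Theorem 2

Put $\pi=C(-\bar c)$. For $b>0$, let $\alpha=b/\mu$ and

$$g(s)=\frac1{e^{\alpha/s}-1},\qquad g(0)=0.$$

Condition (5) reads $\sum_i(e^{r_i/\mu}-1)g(x_i)\le1$. Convexity gives $e^{s\tau}-1\le s(e^\tau-1)$ for $s\in[0,1]$ and $\tau>0$, strictly when $0<s<1$. Therefore

$$(e^{r_i/\mu}-1)g(x_i)\le\frac{r_ix_i}{b}\ \text{ if }0\le r_ix_i\le b,\qquad\text{and}\qquad g(s)\le sg(1).\tag{9}$$

The next lemma converts time averages into a single equilibrium.

**Lemma 5.** *Let $m\in\mathbb X$ and $0<\bar w_1\le\dots\le\bar w_n$ satisfy $m_i\ge\pi_i\bar w_i$. There are $w>0$ and $\hat r\ge0$ such that $\xi=C(\hat r-\bar c)$ satisfies $\xi_i=\pi_iwe^{\hat r_i/\mu}$, $\vec\beta'\xi\le\vec\beta'm$, and*

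$$\hat r_i>0\ \Longrightarrow\ \xi_i\le m_i\ \text{ and }\ \bar w_i\le w.$$

*In particular, $\hat r_i\xi_i\le\mu\,m_i\ln\big(m_i/(\pi_i\bar w_i)\big)$ for every $i$.*

*Proof.* The function

$$f(w)=\sum_{i:\,\bar w_i\le w}\max\{m_i,\pi_iw\}+\sum_{i:\,\bar w_i>w}\pi_iw$$

is increasing and right-continuous, with $f(0)=0$ and $f(\bar w_n)\ge1$. Choose $w>0$ with $f(w-)\le1\le f(w)$.

Set $\xi_i=\max\{m_i,\pi_iw\}$ if $\bar w_i<w$, and $\xi_i=\pi_iw$ if $\bar w_i>w$. For the remaining indices, choose $\xi_i\in[\pi_iw,m_i]$ so that $\mathbf 1'\xi=1$.

The vector $\xi-m$ sums to zero, is nonnegative on the initial segment $\{i:\bar w_i<w\}$, and is nonpositive elsewhere. Hence $\vec\beta'\xi\le\vec\beta'm$. The choice $\hat r_i=\mu\ln(\xi_i/(\pi_iw))$ gives the other properties. ∎

***Part 1.** A state $x$ is $b$-sustainable if and only if $x=C(r-\bar c)$ for some $r\ge0$ satisfying (5).*

Write $\zeta_i=e^{r_i/\mu}$. Then $C(r-\bar c)=\Pi(\zeta)$, where $\Pi_i(\zeta)=\pi_i\zeta_i/\pi'\zeta$. If $\zeta=\sum_k\theta_k\zeta^k$ is a convex combination, then

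$$\Pi(\zeta)=\sum_ku_k\Pi(\zeta^k),\qquad u_k=\theta_k\,\pi'\zeta^k/\pi'\zeta.$$

The correspondence between the weights $\theta$ and $u$ is a bijection. Thus $\Pi$ commutes with taking convex hulls.

Fix a positive $x$. By (9), the vectors $\zeta$ arising from rewards with $r'x\le b$ lie in the simplex

$$Z=\Big\{\zeta\ge\mathbf 1:\sum_i(\zeta_i-1)g(x_i)\le1\Big\}.$$

They include its vertices, which arise from $r=0$ and $r=be_i/x_i$. Their convex hull is therefore $Z$, and $x$ is $b$-sustainable exactly when $x\in\Pi(Z)$. This proves statement 1.

***Part 2.** The outer inequalities in (7).* Take $(r,x)\in\mathcal E$ and let $M=\max_ir_ix_i$. Subtracting $\min_ir_i$ from all rewards preserves $x$ and leaves at most $n-1$ positive subsidies. Hence $b_{\rm eq}\le(n-1)M$.

Now take $b=M+\mu/e$. Since $x_i\ln(1/x_i)\le1/e$, the $i$-th term of (5) is at most

$$e^{(r_ix_i-b)/(\mu x_i)}\le e^{-1/(ex_i)}\le x_i.$$

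Thus $b_{\rm opt}\le b_{\rm rot}\le M+\mu/e$. Taking the infimum over $\mathcal E$ proves both inequalities.

***Part 3.** Every policy needs at least $b_{\rm one}$.* Let $b>b_{\rm opt}$, and take a solution with $\limsup I\le\bar I$ and $\limsup r'x<b$. In the notation of Lemma 4, $\tilde r'x\le b$ eventually. Define $w_i(t)$ by

$$y_i=\pi_iw_ie^{\tilde r_i/\mu}.\tag{10}$$

Then $w_i/w_j=e^{(d_j-d_i)/\mu}$. Hence $w_1\le\dots\le w_n$, and these ratios are bounded. The averages $\bar w_i=\langle w_i\rangle$ are ordered in the same way, and $m_i\ge\pi_i\bar w_i$.

The function $se^{-\alpha/s}$, extended by zero at $s=0$, is convex. The bound $\tilde r_i\le b/x_i$, Lemma 4(iii) and Jensen's inequality give

$$\pi_i\bar w_i\ge\langle y_ie^{-\alpha/x_i}\rangle=\langle x_ie^{-\alpha/x_i}\rangle\ge m_ie^{-\alpha/m_i}.\tag{11}$$

Some $m_i$ is positive, so some $\bar w_i$ is positive, and by the bounded ratios all are. Apply Lemma 5. By Lemma 4(ii), $(\hat r,\xi)\in\mathcal E$, and by (11), $\hat r_i\xi_i\le b$ for every $i$. Thus $b_{\rm one}\le b$, which completes (7).

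***Part 4.** Proof of (6).* Continue with the same solution. By (9) and (10), for each $k$ and all large $t$,

$$\sum_{i\le k}\frac{y_ig(x_i)}{\pi_i}\le w_k\sum_{i=1}^n\Big[(e^{\tilde r_i/\mu}-1)g(x_i)+g(x_i)\Big]\le w_k\,(1+g(1)).$$

The function $sg(s)=\sum_{\ell\ge1}se^{-\ell\alpha/s}$ is convex and increasing. Lemma 4(iii) and Jensen's inequality give

$$\sum_{i\le k}\frac{m_ig(m_i)}{\pi_i}\le\bar w_k\,(1+g(1)).$$

By (1), $\hat r\ne0$. Let $k$ be the largest index with $\hat r_k>0$. Lemma 5 gives $\bar w_k\le w$, and

$$\sum_i(e^{\hat r_i/\mu}-1)g(\xi_i)\le\sum_{i:\,\hat r_i>0}\frac{\xi_ig(\xi_i)}{\pi_iw}\le\frac1w\sum_{i\le k}\frac{m_ig(m_i)}{\pi_i}\le1+g(1).\tag{12}$$

Now replace $\alpha$ by $\hat\alpha=\ln(1+e^\alpha)$. This multiplies $g(s)$ by $(e^{\alpha\tau}-1)/(e^{\hat\alpha\tau}-1)$, where $\tau=1/s\ge1$. The logarithmic derivative of this factor in $\tau$ is

$$\frac{\alpha}{1-e^{-\alpha\tau}}-\frac{\hat\alpha}{1-e^{-\hat\alpha\tau}}<0.$$

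The factor is therefore at most its value at $\tau=1$, which is $1-e^{-\alpha}=1/(1+g(1))$. By (12), the pair $(\hat r,\xi)$ satisfies (5) with budget

$$\mu\hat\alpha=b+\mu\ln(1+e^{-b/\mu}).$$

Letting $b\downarrow b_{\rm opt}$ proves the second inequality in (6). The first follows from Theorem 1. ∎

### D. Proof of Corollary 1

Let $x^*=C(r^*-c(I^*))$. Since two entries of $r^*$ are positive, every $r_i^*x_i^*$ is less than $c^*$. The first inequality in (9), with $b=c^*$, is then strict for each positive entry. Hence $(r^*,x^*)$ satisfies (5) strictly for $b=c^*$, and also strictly for some $b=b_0<c^*$.

For small $\epsilon>0$, put $\bar x=C(r^*+\epsilon e_1-c(I^*))$ and $\bar\beta=\vec\beta'\bar x$. Under the logit rule, $\bar x$ lies strictly between $x^*$ and $e_1$, so $\sigma<\bar\beta<\beta^*$. With the corresponding $\bar c$, set

$$r=r^*+\epsilon e_1+\bar c-c(I^*)+\|\bar c-c(I^*)\|_\infty\mathbf 1\ge0.$$

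Then $\bar x=C(r-\bar c)$, and $(r,\bar x)\to(r^*,x^*)$ as $\epsilon\to0$. For small $\epsilon$, (5) still holds with $b_0$. By Part 1 of Appendix C, $\bar x$ is $b_0$-sustainable. Apply statement 2 of Theorem 1 with $b=c^*$. Neither step uses (1). ∎

### E. Proof of Theorem 3

***Part 1.** The factor $n-1$.* Take a solution with $\limsup I\le\bar I$ and $\limsup r'x<b$, and apply Lemma 4. For $i<n$, choose $s_i>0$ with $s_iC_i(s_ie_i-\bar c)=b$. This is possible by the intermediate value theorem. Put $A=\{1,\dots,i\}$ and $X_i=C_A(s_ie_i-\bar c)\ge b/s_i$.

For large $t$, $x_i\ge X_i$ implies $\tilde r_i\le s_i$. Lemma 1(i) then gives

$$y_i\le C_i(s_ie_i-\bar c-d)\le C_A(s_ie_i-\bar c-d)\le X_i.$$

The last step uses that $d-d_i\mathbf 1$ is nonnegative on $A$ and nonpositive off $A$. Hence $\limsup x_i\le X_i$, and

$$\beta_n-\bar\beta\le\sum_{i<n}a_im_i\le\sum_{i<n}a_iX_i.$$

Choose $i$ maximizing $a_iX_i$. Since $a_j\ge a_i$ for $j\le i$, the reward $r=s_ie_i$ satisfies

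$$\beta_n-\vec\beta'C(r-\bar c)\ge a_iX_i\ge(\beta_n-\bar\beta)/(n-1).$$

***Part 2.** The small-noise limit.* Condition (1) holds for small $\mu$, and $M_0>0$ because $e_n$ is infeasible. Fix $0<\delta<\bar c_{n-1}$, and put

$$\epsilon_\mu=\max_{i\ne j}\mathbb P\big(\mu(v_i-v_j)\ge\delta\big).$$

Then $\epsilon_\mu\to0$, and $C^\mu_i(p)\le\epsilon_\mu$ whenever $p_i\le p_j-\delta$ for some $j$.

Let $(r,x)\in\mathcal E$. Comparing with strategy $n$ shows that, for each $i$, either $r_i\ge\bar c_i-\delta$ or $x_i\le\epsilon_\mu$. Hence $b_{\rm eq}\ge E_0-\delta-n\bar c_1\epsilon_\mu$.

Next fix $b>\liminf b_{\rm opt}$. Choose $\mu$ with $b_{\rm opt}<b$ and $\epsilon_\mu\le b/\bar c_1$, and take a solution as in Part 1. For $i<n$ and large $t$, the inequality $x_i\ge b/(\bar c_i-\delta)$ implies $\tilde r_i\le\bar c_i-\delta$, and hence $y_i\le\epsilon_\mu$. Therefore $m_i\le b/(\bar c_i-\delta)$. Lemma 4(ii) gives

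$$M_0\le b\max_{i<n}\frac{\bar c_i}{\bar c_i-\delta}.$$

Letting $\delta\to0$ yields $\liminf b_{\rm eq}\ge E_0$ and $\liminf b_{\rm opt}\ge M_0$.

For the upper bounds, take a positive $u\in\mathbb X$ with $\vec\beta'u<\bar\beta$. Such states are dense in the feasible set, since $\bar\beta>\beta_1$. By Lemma 1(iii), $u=C(p)$ for some $p\ge0$. The reward $\bar c+\mu p$ shows that $\limsup b_{\rm eq}\le\bar c'u$.

Also, with $r^i=(\bar c_i+\delta)e_i$ for $i=1,\dots,n$, the states $\sum_iu_iC^\mu(r^i-\bar c)$ converge to $u$. Hence $\limsup b_{\rm rot}\le\max_i(\bar c_i+\delta)u_i$. Taking infima over $u$ and $\delta$, and using $b_{\rm opt}\le b_{\rm rot}$, proves statement 2.

***Part 3.** Comparison of the limits.* Let $n\ge3$, and let $x$ attain $E_0$. If two of the terms $\bar c_ix_i$ are positive, then $M_0<E_0$.

Otherwise, $x$ is supported on $\{i,n\}$ for some $i<n$ with $x_i>0$. It suffices to find a feasible $\xi$ with $\xi_i<x_i$, because a small step from $x$ toward $\xi$ then lowers the maximum. If $i>1$, take $\xi=e_1$. If $i=1$, optimality and $\bar\beta>\beta_1$ force $x_n>0$. Moving this mass to strategy $2$ makes the transmission constraint strict, after which some mass can be moved from strategy $1$ to strategy $2$.

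Finally, suppose $\bar c_i=ka_i$ for all $i$. The constraint reads $\sum_{i<n}\bar c_ix_i\ge k(\beta_n-\bar\beta)$. Hence $E_0=k(\beta_n-\bar\beta)$ and $M_0\ge E_0/(n-1)$. The shares $x_i=(\beta_n-\bar\beta)/((n-1)a_i)$, $i<n$, attain this bound. They sum to at most one when $\bar\beta\ge\beta_{n-1}$. ∎

### F. Proof of Proposition 1

Sums run over $i\le3$. The constraint defining $M_0$ is $\sum a_ix_i\ge\beta_4-\sigma$. Hence

$$M_0=\frac{\beta_4-\sigma}{\sum a_i/c_i},$$

attained at $x_i^0=M_0/c_i$. The remaining share $x_4^0$ is positive because $\sigma\ge\beta_3$. We use $\pi$ and $g$ from Appendix C, with $b=b_{\rm rot}$.

***Part 1.** The best sustainable state.* The infimum in statement 1 of Theorem 2 is attained. Indeed, (5) implies $r_ix_i\le b$, and a strategy with the largest reward has $x_i\ge\pi_i$, so the rewards stay bounded. Let $(\hat r,\hat x)$ attain it, with $\min_i\hat r_i=0$.

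As $\mu\to0$, Theorem 3 gives $b\to M_0$. From $\hat x_i\le e^{(b/\hat x_i-c_i)/\mu}$ we obtain $\limsup\hat x_i\le x_i^0$ for $i\le3$. Feasibility then forces $\hat x\to x^0$. It follows that $\hat r_i-\hat r_4\to c_i$, so $\hat r_4=0$ for small $\mu$.

Introduce affine coordinates $z\in\mathbb R^3$ on $\mathbb X$ by

$$w=x_4/\pi_4,\qquad z_i=x_i-\pi_iw.$$

Then $w=1-\mathbf 1'z$ and $\vec\beta'x=\vec\beta'\pi-\nu'z$, where $\nu_i=\vec\beta'\pi-\beta_i\to a_i$. Near $\hat z$, with $r_4=0$, condition (5) is equivalent to

$$\Psi(z):=\sum z_i\big(1+g(x_i)/\pi_i\big)\le1,$$

and strict inequalities correspond. By minimality of $b$, we have $\Psi\ge1$ near $\hat z$ on the half-space $\nu'z\ge\nu'\hat z$. Therefore $\Psi(\hat z)=1$ and $\nabla\Psi(\hat z)=\lambda\nu$ for some $\lambda\ge0$.

Put $h_i=g(\hat x_i)/\pi_i$, and let $k_i$ be the derivative of $g$ at $\hat x_i$:

$$k_i=\pi_ih_i(1+\pi_ih_i)\,b/(\mu\hat x_i^2).$$

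Since $\sum\hat z_ih_i=\hat w\to x_4^0$ and $\hat z_i\to x_i^0$, the $h_i$ are bounded. Using $\pi_i\le e^{-c_i/\mu}$, we find

$$\mu\lambda\nu_i=\mu\Big(1+h_i+\frac{\hat z_ik_i}{\pi_i}-\sum_j\hat z_jk_j\Big)=c_ih_i+o(1).$$

Together with $\sum\hat z_ih_i\to x_4^0$, this gives $\mu\lambda\to\lambda_0>0$ and $h_i\to\lambda_0a_i/c_i$. Because $c_3<c_2<c_1$, we also have $k/k_3\to(0,0,1)$. As $a_1/c_1\ne a_2/c_2$, the vectors $\mathbf 1,h,k$ are linearly independent and $\lambda>0$ for all small $\mu$. Fix such a $\mu$.

***Part 2.** A finite period does better.* Split each period $T$ into three windows of lengths $u_iT$, where $u_i=\hat z_i(1+h_i)$. In window $i$, offer $r=be_i/\max\{x_i,\hat x_i/2\}$, so that $r'x\le b$. When $x_i\ge\hat x_i/2$, the vector $C(p)$ has $z$-coordinates $e_i/(1+g(x_i)/\pi_i)$. At $\hat x$, these vectors average to $\hat z$.

By Lemma 2, the period map is a contraction, and its globally attracting periodic orbit lies within $O(T)$ of $\hat x$. For small $T$, this orbit satisfies

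$$\sum(\dot z_i+z_i)\big(1+g(x_i)/\pi_i\big)=1.$$

Average over a period, using $\dot z_i=\dot x_i-\pi_i\dot w$. Total derivatives vanish. Expanding $g$ to first order and using $\oint w\,dw=0$, we obtain

$$\langle\Psi(z)\rangle-1=\frac1T\oint\sum g(x_i)\,dw=\frac1T\oint k'z\,dw+O(T^2).\tag{13}$$

In window $i$, we have $\dot z=f_i+O(T)$, where $f_i=e_i/(1+h_i)-\hat z$. Thus

$$\oint k'z\,dw=\Gamma T^2+O(T^3),$$

where $\Gamma$ is the signed area of the triangle with successive sides $u_if_i$, after applying the map $z\mapsto(k'z,-\mathbf 1'z)$.

The $f_i$ span the plane orthogonal to $\mathbf 1+h$. By Part 1, the map is injective on that plane, so $\Gamma\ne0$. Reversing the order of the windows changes the sign of $\Gamma$. Choose the order with $\Gamma>0$. Expanding $\Psi$ in (13) gives

$$\lambda\nu'(\langle z\rangle-\hat z)=\Gamma T+O(T^2)>0$$

for small $T$. Hence $\langle\mathcal B\rangle<\vec\beta'\hat x\le\sigma$.

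The periodic orbit comes from the fixed point of a uniform contraction, so it depends continuously on $b$. The strict inequality therefore persists for a slightly smaller $b$. Since $\dot I\le(\mathcal B-\sigma)I$, we get $I\to0$ with a budget below $b_{\rm rot}$. ∎

### G. Proof of Proposition 2

At a rest point, $x_i>0$ implies $r_i-c_i\ge r_n\ge0$. Hence $c'x\le b$, which gives the first claim.

Choose $T>0$ with $e^{-2nT}/(1+\epsilon)\ge1-\epsilon$. For $i<n$, put

$$\bar x_i=\frac{b}{(1+\epsilon)c_i},\qquad p^i=(1+\epsilon)c_ie_i-c,$$

and let $\bar x_n$ be the remaining share. Let $\rho$ equal $(1+\epsilon)c_ie_i$ on the $i$-th of $n-1$ separated windows of length $1/n$, with linear interpolation between them. Use (3) with $\kappa=0$ and $q_2=1/T$. Then $r'x\le\rho'\bar x\le b$.

Nash stationarity gives $\mathcal V(e_n,p^i)\ne0$. At $e_n$, the entries $\mathcal V_j$ with $j<n$ are nonnegative. Also $p^i_n=0$, and the only positive entry of $p^i$ is the $i$-th. Positive correlation therefore gives $\mathcal V_i(e_n,p^i)>0$. By continuity, there are $\alpha,\delta>0$, independent of $b$, such that $\mathcal V_i(x,p^i)\ge\alpha$ for all $i<n$ whenever $1-x_n\le\delta$.

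Take $b$ so small that $\bar x_i<\alpha T/n$ for $i<n$ and $\sum_{i<n}a_i\bar x_i\le a_{n-1}\delta$. Fix $t\ge2T$, and note that $\dot x_i\ge-nx_i$ at all times.

If $1-x_n>\delta$ somewhere in $[t-2T,t]$, then $\beta_n-\mathcal B(t)\ge e^{-2nT}a_{n-1}\delta$.

Otherwise, use that this interval contains a full window for each $i<n$. In that window, $\dot x_i\ge\alpha$ while $x_i\le\bar x_i$, so $x_i\ge\bar x_i$ at some time. Hence $x_i(t)\ge e^{-2nT}\bar x_i$.

In both cases, $\beta_n-\mathcal B(t)\ge e^{-2nT}\sum_{i<n}a_i\bar x_i$, which proves the claim. ∎

### H. Proof of Proposition 3

Take $(r^0,x^0)\in\mathcal E$ with $\vec\beta'x^0=\bar\beta$, and offer $r=r^0+\Delta(I)$. Then $x\to x^0$, Lemma 3 gives $I\to\bar I$, and $P\to(r^0)'x^0$. By Part 1 of Appendix B, the infimum in question is at most $b_{\rm eq}$.

Conversely, suppose $\limsup I\le\bar I$ and $\limsup P\le b$. Integrating the equation for $P$ and using Lemma 4(i) gives

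$$\limsup_{t\to\infty}\frac1t\int_0^t\tilde r'y\le b.$$

By (10), $\tilde r'y=\mu\sum_iy_i\ln(y_i/(\pi_iw_i))$. This expression is jointly convex and lower semicontinuous in $(y,w)$, so

$$\mu\sum_im_i\ln\frac{m_i}{\pi_i\bar w_i}\le b.$$

Finiteness forces some $\bar w_i$, and hence every $\bar w_i$, to be positive. Lemmas 4(ii) and 5 now give $(\hat r,\xi)\in\mathcal E$ with $\hat r'\xi\le b$. Therefore $b_{\rm eq}\le b$. ∎
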